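\documentclass[onecolumn,nofootinbib,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm,bm,bbm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{formal}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\thv}{\bm{\theta}}
\newcommand{\LC}{\mathcal{L}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\SW}{\mathrm{SWAP}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{Minimum jumps without fertile valleys: a topological limit on warm-started quantum simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Iterative variational compression aims to simulate long evolutions with short circuits by starting each optimization from the solution of the previous time-step. Puig, Drudis, Thanasilp and Holmes proved that such warm starts have substantial gradients, observed that the best minimum can jump away, and asked whether a fertile valley then leads to it. We prove that valleys can be absent for topological reasons, and that the method can fail to compress an evolution in which every state has circuit depth one. For charge-conserving circuits of depth $L$ on a ring of $n$ sites, the landscape splits into sectors labelled by an integer. Between any two sectors lies an extended region of fidelity $2^{-\Omega(n/L)}$. A driven exchange chain forces the solution to change sector by time $L+2$, whereas the uncompressed circuit of the same depth already reaches time $L$. For the time-independent XXZ chain we give trajectories of duration $T$ that can be represented at depth $\OC(T^{1/3}\log n)$ but need depth $\Omega(T)$ to be followed. Conversely, if gates may act on blocks of sites, two shallow circuits in the same sector are joined by a path of non-increasing loss. The obstruction also defeats adiabatic warm starts along paths with a constant gap. For learning a unitary in two dimensions, it holds with no symmetry at all.
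\end{abstract}

\maketitle

\section{Introduction}

A variational quantum algorithm trains a parameterized circuit by minimizing a measured loss~\cite{cerezo}. For many circuits a random initialization lies on a barren plateau, where gradients are too small to be resolved~\cite{larocca}. Warm starts are one of the main proposed remedies. They arise naturally in the iterative compression of time evolution~\cite{otten,barison,lin}, where a circuit of fixed depth is retrained after each short time-step. The hope is that the depth needed is set by the complexity of the current state, and not by the time elapsed.

Puig, Drudis, Thanasilp and Holmes~\cite{puig} showed that each iteration of this scheme begins in a region with inverse-polynomial loss variance and approximate convexity. They also found numerically that the best minimum can jump out of that region. They left open whether reaching the new minimum requires crossing a barren plateau, or whether there is a \emph{fertile valley}, a path to it with substantial gradients.

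Later work has extended the local guarantees to other landscapes~\cite{mhiri} and to ground states~\cite{cold}. Convergence has been proved for short evolution times~\cite{karacan}, and for adiabatic paths under the assumption that a smooth, nondegenerate branch of minimizers exists~\cite{zunkovic}. On the negative side, Ref.~\cite{cold} exhibits failures where a spectral gap closes, and notes that the QMA-hardness of ground states excludes fertile valleys in the worst case. Variational circuits are also known to have poor local minima~\cite{anschuetz,huang}, singular points~\cite{wiedmann}, and limits on expressivity imposed by symmetry~\cite{bravyi}. These results do not decide the question on which the compression scheme rests. If every state along an evolution has a very short circuit, and the ansatz is much deeper than necessary, can a warm-started optimizer follow the evolution?

Here we show unconditionally that the answer is no. For charge-conserving circuits on a ring, the fidelity landscape falls into sectors separated by barren plateaus. A trajectory that carries a current drives the solution from one sector to the next. As a result the depth needed to follow the state grows linearly in time, even when the depth needed to prepare it is one. This holds for every such ansatz, however small the time-step, and for every optimizer that moves in small steps. We then prove a converse in one dimension, which identifies the sector label as the only obstruction once gates act on blocks of sites. Finally we give a two-dimensional version for unitary learning with arbitrary gates.

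The physical mechanisms are known. The first is Thouless' charge pump~\cite{thouless}, whose charge classifies loops of short-range entangled states~\cite{bachmann,shiozaki,li}. The second is the chiral Floquet drive~\cite{rudner,po}, detected by the index of a quantum cellular automaton~\cite{gnvw}. We also borrow the winding numbers of path-integral Monte Carlo~\cite{pollock}, which Hastings used to obstruct classical simulations of adiabatic evolution~\cite{hastings}. Our contribution is to show that a sector label survives down to exponentially small fidelity, and to derive what this implies for training.

\section{Preliminaries}

\subsection{Iterative compression with a conserved charge}

We consider a ring of $n$ sites. Site $x$ has a finite-dimensional Hilbert space and a charge operator $q_x$ with non-negative integer eigenvalues. For qubits, $q_x=\ket{1}\bra{1}$. The input $\ket{\psi_0}$ is a product of charge eigenstates, with total charge $Q$. Bond $b$ joins sites $b$ and $b+1$.

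A \emph{circuit of depth $L$} is a list of $L$ layers of gates on disjoint bonds, where a gate on bond $b$ commutes with $q_b+q_{b+1}$. We distinguish two circuits with different gates even if they implement the same unitary. An \emph{ansatz} $U(\thv)$ is a circuit with a fixed layout whose gates depend continuously on $M$ parameters. Examples are particle-conserving brickwork circuits and the Hamiltonian variational ansatz~\cite{wecker} of the Heisenberg chain. Longer-range gates and higher-dimensional tori are covered by grouping qubits into sites, since none of our general bounds depends on the site dimension. Setting $q_x=0$ removes the symmetry constraint.

Given the parameters $\thv_k$ of iteration $k$, the compression scheme minimizes
\begin{equation}\label{eq:loss}
\LC_k(\thv)=1-|\bra{\psi_0}U^\dagger(\thv)\,e^{-iH\delta t}\,U(\thv_k)\ket{\psi_0}|^2 ,
\end{equation}
starting near $\thv_k$, to obtain $\thv_{k+1}$. For two circuits we write $F(A,B)=|\bra{\psi_0}B^\dagger A\ket{\psi_0}|^2$. The \emph{distance} between circuits with the same layout is the sum of the operator-norm distances between corresponding gates.

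\subsection{Fertile valleys and barren moats}

Suppose that each parameter enters through one rotation $e^{-i\theta_i\sigma_i}$ with $\|\sigma_i\|\le1$, as in Ref.~\cite{puig}. Then any loss of the form $\LC=1-F$ obeys
\begin{equation}\label{eq:grad}
|\partial_{\theta_i}\LC|\le 2\sqrt F .
\end{equation}
A path with inverse-polynomial gradients must therefore keep an inverse-polynomial fidelity.

We say that two points are separated by a \emph{barren moat} if every path between them passes through the centre of a large ball on which the fidelity is exponentially small. Appendix~\ref{app:sectors} fixes the constants. Inside that ball, all gradients and all loss differences are exponentially small. A moat thus excludes a fertile valley, even one that is allowed to climb.

\section{Main Results}

\subsection{Overview of analysis}

The overlap $\bra{\psi_0}B^\dagger A\ket{\psi_0}$ is a sum over histories in which the charges move and return to their initial configuration. Each history carries some net charge $w$ around the ring. Let $a_w$ be the total amplitude of the histories with a given $w$. Our central estimate is that, if $B^\dagger A$ has depth $K$,
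\begin{equation}\label{eq:key}
\sum_{w\in\mathbb Z}|a_w|^{2/m}\le 1,\qquad m=\lfloor n/(2K)\rfloor .
\end{equation}
The reason is that $m$ distant bonds carry independent currents, while a history contributes only if they all agree. It follows that at most one $a_w$ can exceed $2^{-m/2}$. The dominant value of $w$ can change only where the whole overlap is exponentially small.

Section~\ref{sec:sectors} turns this into a statement about the landscape. Sections~\ref{sec:jumps} and~\ref{sec:xxz} give evolutions that force a change of sector. Section~\ref{sec:valleys} gives the converse, and Section~\ref{sec:other} treats other iterative methods. Formal statements and proofs are in the appendices.

\subsection{Winding sectors of the landscape}\label{sec:sectors}

\begin{theorem}[Winding sectors, Informal]\label{thm:sectors}
Let $A$ and $B$ be circuits of depth $\OC(L)$. Whenever $F(A,B)$ exceeds a threshold $2^{-\Omega(n/L)}$, the pair has an integer winding number $\nu(A,B)$. Circuits with different winding numbers relative to the same target are separated by a barren moat. The moat has width $\Omega(n/L)$, and the fidelity in it is $2^{-\Omega(n/L)}$.
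\end{theorem}

The bound is superpolynomially small for all depths $L\in o(n/\log n)$. For an ansatz with $M\in\OC(nL)$ rotations, every path between two sectors passes through the centre of a hypercube of half-width $\Omega(1/L^2)$ on which the loss variance is $2^{-\Omega(n/L)}$. At fixed depth this hypercube does not shrink with $n$. By comparison, the region in which Ref.~\cite{puig} guarantees gradients has half-width $\Theta(1/\sqrt M)$.

The width also covers discrete optimizers. An update cannot step over the moat if it changes every angle by $o(1/L^2)$, or if it replaces $o(n/L)$ gates arbitrarily.

\subsection{Minimum jumps across a barren moat}\label{sec:jumps}

Take an even number of qubits, with $\ket{\psi_0}$ the N\'eel state that has ones on the even sites. Let $\ket{\psi_t}$ be its evolution under the alternating exchange drive
\begin{equation}\label{eq:drive}
H(t)=\frac{\pi}{2}\sum_{b\,\equiv\,\lfloor t\rfloor\ (\mathrm{mod}\ 2)}\SW_b .
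\end{equation}
Every particle moves one site to the right per unit time. The state has period two, and is always a product of two-qubit states.

\begin{theorem}[Forced jumps and absence of compression, Informal]\label{thm:jumps}
Every $\ket{\psi_t}$ can be prepared at depth one. Nevertheless, the following holds for every ansatz of depth $L$.
\begin{enumerate}
\item Any continuous parameter trajectory that starts from identity gates has fidelity $2^{-\Omega(n/L)}$ with $\ket{\psi_t}$ at some time $t\le L+2$. From arbitrary initial parameters this happens by time $2L+2$.
\item Any run of the compression scheme that stays accurate until time $2L+2$ has an iteration whose warm start and output are separated by a barren moat of the loss~\eqref{eq:loss}.
\item If the ansatz can represent every $\ket{\psi_t}$, there is an iteration with an exact previous solution at which all global minima have zero loss and all of them lie beyond a barren moat.
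\end{enumerate}
\end{theorem}

The last statement answers the question of Ref.~\cite{puig}: there are minimum jumps for which no fertile valley exists. The example lies within the setting of that work. A brickwork of rotations $e^{-i\theta\,\SW}$ with $L\ge2$ has generators that square to the identity and represents every $\ket{\psi_t}$. Its first generator maps $\ket{\psi_0}$ to an orthogonal state, and our time-step satisfies $\delta t<1/(2\|H\|)$. The variance bound of Ref.~\cite{puig} therefore holds at every iteration, including the one that fails.

The first statement is sharp. The drive is itself a circuit with one layer per unit time, so depth $L$ reaches time $L$ with no training. Training gains at most two further units of time. The statement makes no assumption about how the parameters are chosen. It applies to local losses, to McLachlan's variational principle~\cite{yuan}, and to adaptive methods that insert gates at the identity~\cite{yao}, with $L$ the final depth.

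\subsection{A time-independent Hamiltonian}\label{sec:xxz}

The obstruction does not need a drive. Consider the XXZ chain
\begin{equation}\label{eq:xxz}
H=\frac14\sum_x\left(X_xX_{x+1}+Y_xY_{x+1}+\Delta Z_xZ_{x+1}\right),\qquad \Delta\in\mathbb R .
\end{equation}

\begin{theorem}[Representing versus following XXZ dynamics, Informal]\label{thm:xxz}
There is an initial state whose evolution under Eq.~\eqref{eq:xxz} is within $\epsilon$ of a state of depth $s\in\OC(T^{1/3}\log(nT/\epsilon))$ at every time $t\le T$. Yet for every ansatz of depth $L\le T/2-\OC(s)$, every continuous parameter trajectory has overlap at most $\epsilon+2^{-\Omega(n/T)}$ with the true state at some $t\le T$.
\end{theorem}

The state is a train of identical, equally spaced magnon wave packets. Since the packets are identical, a short circuit can build each one from the nearest input particle. A continuous trajectory cannot make this reassignment, and has to carry the particles over the whole distance travelled. For example, take $T=n^{0.9}$ and $\epsilon=e^{-n^{0.1}}$. Depth $\OC(n^{0.4})$ then represents the whole evolution, while at depth $n^{0.9}/3$ the fidelity falls to $e^{-\Omega(n^{0.1})}$.

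\subsection{When valleys exist}\label{sec:valleys}

We next ask whether one-dimensional landscapes have other moats that survive overparameterization. To compare circuits of depth $D$ we use a \emph{block ansatz}, made of four brickwork layers of arbitrary charge-conserving gates on at most $6D$ consecutive sites. It contains every circuit of depth $D$.

\begin{theorem}[The winding number is the only obstruction, Informal]\label{thm:valleys}
Let $A$ and $B$ have depth $D$ and fidelity above the threshold of Theorem~\ref{thm:sectors}. Consider the loss $\LC=1-F(\,\cdot\,,B)$ on the block ansatz.
\begin{enumerate}
\item If $\nu(A,B)=0$, there is a path from $A$ to $B$ on which the loss never increases. It consists of two level stretches and a gradient flow on which $\|\nabla\LC\|^2\ge\frac12\LC(1-\LC)^2$.
\item If $\nu(A,B)\ne0$, the lowest fidelity on the best path from $A$ to $B$ is $2^{-\Theta(n/D)}$.
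\end{enumerate}
\end{theorem}

Without a conserved charge the winding number is always zero. The path ends at $B$ in the same form in which it left $A$, so the construction can be repeated indefinitely. In particular, four layers of unrestricted gates on at most six qubits can follow the drive~\eqref{eq:drive} for all time. Imposing the symmetry of the Hamiltonian on the ansatz is what turns constant depth into linear depth.

Theorem~\ref{thm:valleys} concerns the existence of paths and is not an algorithm, because its first level stretch uses knowledge of $B$. Its gradient bound comes from writing the overlap as the trace of a matrix product. A related absence of poor minima has been found for matrix product states~\cite{zhang}.

\subsection{Other iterative approaches}\label{sec:other}

Warm starts are also used to follow ground states along a path of Hamiltonians~\cite{puig,cold,zunkovic}. There, failure is usually attributed to a closing gap or to a lack of expressivity. Neither is necessary.

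\begin{corollary}[Failure at constant gap]\label{cor:gap}
There is a periodic path $h(t)$ of nearest-neighbour Hamiltonians with gap one, whose unique ground states have depth one, with the following property. For every ansatz of depth $L$, every continuous parameter trajectory has energy error at least $1-2^{-\Omega(n/L)}$ at some $t\le2L+2$.
\end{corollary}

The path is the dimerized limit of the Rice--Mele cycle~\cite{rice}. It can be replaced by a sequence of linear interpolations with gap at least $1/\sqrt2$. Hence the continuous branch of minimizers assumed in Ref.~\cite{zunkovic} does not follow from a gap together with representability of each ground state.

Ref.~\cite{puig} also considers learning the whole evolution operator $V_t$, with fidelity $4^{-n}|\Tr[V_t^\dagger U(\thv)]|^2$. For this task there is an obstruction that needs no symmetry.

\begin{theorem}[Unitary learning with arbitrary gates, Informal]\label{thm:2d}
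On a square torus of $n$ qubits there is a nearest-neighbour drive whose evolution operator has depth at most four at all times. Fix any depth $L$, let $n$ be large, and allow arbitrary nearest-neighbour gates. Then every continuous parameter trajectory has fidelity at most $e^{-c_L\sqrt n}$ at some time $t\in\OC(L^2)$, where $c_L>0$ depends only on $L$.
\end{theorem}

This fidelity is a state fidelity for a maximally entangled input, so Eq.~\eqref{eq:grad} again makes the gradients small.

\section{Discussion}

The depth needed to prepare each state of a trajectory can be far smaller than the depth needed to follow the trajectory continuously. Warm-started methods pay the second cost. Theorem~\ref{thm:jumps} shows that it can equal the depth of the uncompressed evolution, up to two layers, while the first cost is one. Guarantees that hold near each initialization therefore cannot be combined into a general guarantee for the whole run, even under perfect expressivity.

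The results also bear on ansatz design. Preserving the symmetries of the Hamiltonian is common practice, and was part of an early proposal for iterative compression~\cite{otten}. With periodic boundaries and a persistent current, it can be the cause of failure. One must then either break the symmetry during training, as in Theorem~\ref{thm:valleys}, or recompile the circuit all around the ring at once.

Our theorems have limits. The obstructions use periodic boundaries and geometrically local gates, and concern particular trajectories. They do not say how often a generic minimum jump has a valley. Local losses cannot prevent the failure, but we do not show that they become exponentially flat. The constant $c_L$ in Theorem~\ref{thm:2d} comes from compactness and is not explicit. It remains open whether pure-state simulation with unrestricted gates has a similar obstruction in higher dimensions.

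\appendix

\section{Preliminaries}\label{app:prelim}

\subsection{Histories and winding amplitudes}

Fix a product basis of charge eigenstates that contains $\ket{\psi_0}$. A \emph{history} of a circuit $W$ is a sequence of basis states, one before the first layer and one after each layer. Its amplitude is the product of the corresponding matrix elements, and we only consider histories of nonzero amplitude. Its \emph{current} through bond $b$ is the net charge that the gates on $b$ move from site $b$ to site $b+1$. Its \emph{displacement} is the sum of the currents through all bonds.

A gate moves at most the charge it holds, and the gates of a layer are disjoint. For a history of a depth-$L$ circuit starting at $\ket{\psi_0}$ this gives
\begin{equation}\label{eq:disp}
|\text{displacement}|\le LQ .
\end{equation}

If a history starts and ends at $\ket{\psi_0}$, charge conservation at each site forces all bonds to carry the same current $w$. Its displacement is then $nw$. Let $a_w(W)$ be the sum of the amplitudes of these histories, so that $\bra{\psi_0}W\ket{\psi_0}=\sum_wa_w(W)$.

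For any fixed bond $b$, let $W^\phi$ be the \emph{twisted circuit} in which each gate $g$ on $b$ is replaced by $e^{i\phi q_{b+1}}ge^{-i\phi q_{b+1}}$. This multiplies the amplitude of a history with current $w$ through $b$ by $e^{iw\phi}$. Therefore
\begin{equation}\label{eq:twist}
\bra{\psi_0}W^\phi\ket{\psi_0}=\sum_wa_w(W)e^{iw\phi},\qquad (B^\dagger A)^\phi=(B^\phi)^\dagger A^\phi .
\end{equation}

\subsection{Sums with a dominant term}

\begin{lemma}\label{lem:dom}
Let $m\ge3$, and let the complex numbers $a_w$ satisfy $\sum_w|a_w|^{2/m}\le1$. Put $F=|\sum_wa_w|^2$. Then
\begin{equation}\label{eq:dom}
F\le\Big(\max_w|a_w|^{2/m}\Big)^{m-2}.
\end{equation}
If $F>2^{2-m}$, exactly one index, called dominant, has $|a_w|^{2/m}>1/2$. The dominant index is constant along any continuous path of such families on which $F>2^{2-m}$.
\end{lemma}

\begin{proof}
With $x_w=|a_w|^{2/m}$ we have $\sqrt F\le\sum_wx_w^{m/2}\le(\max_wx_w)^{m/2-1}$. Hence $F>2^{2-m}$ forces some $x_w>1/2$, and $\sum_wx_w\le1$ makes it unique. Along a path, the sets $\{x_w>1/2\}$ are open and disjoint and cover the parameter interval. One of them is therefore the whole interval.
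\end{proof}

\subsection{Two results from the literature}

The inequalities of Weyl and Horn~\cite{horn} imply the following. If $\lambda_k$ are the eigenvalues of a square product $M_1\cdots M_p$, and $s_k(M_i)$ are the singular values in decreasing order, padded with zeros, then
\begin{equation}\label{eq:horn}
\sum_k|\lambda_k|^\alpha\le\sum_k\prod_{i=1}^ps_k(M_i)^\alpha\qquad\text{for all }\alpha>0 .
\end{equation}

In Appendix~\ref{app:2d} only, we use the index of Ref.~\cite{gnvw}; see also Ref.~\cite{po}. Let qubits be grouped into 16 cells around an oriented ring. An \emph{automaton} is a unitary that maps the operators of each cell into that cell and its two neighbours. Its index is a power of two, and we write $\ind\in\mathbb Z$ for the base-two logarithm. This integer is computed locally at a cut. It does not depend on the cut, on the grouping into cells, or on idle qubits, and its modulus is at most the number of qubits. It is continuous in the automaton and additive under composition. For a permutation of the qubits, it is the net number of qubits moved across the cut.

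\section{Winding sectors}\label{app:sectors}

\subsection{Bound on the winding amplitudes}

Let $W$ have depth $K$, padding with identity layers if necessary, and suppose that $m=\lfloor n/(2K)\rfloor\ge3$. The \emph{cone} of bond $b$ consists of the gates in layer $l=1,\dots,K$ on bonds within distance $K-l$ of $b$. It is supported on the $2K$ sites $b-K+1,\dots,b+K$ and contains every gate on $b$. If it contains a gate, it contains all earlier gates that overlap it.

Let $E_b$ be the ordered product of the gates in the cone. Let $\Pi_{b,w}$ project onto the states in which the sites $b+1,\dots,b+K$ hold $w$ more charge than in $\ket{\psi_0}$. Define the probability distributions
\begin{equation}
p_b(w)=\|\Pi_{b,w}E_b\ket{\psi_0}\|^2,\qquad P_W(w)=\frac1n\sum_bp_b(w).
\end{equation}

\begin{proposition}\label{prop:key}
For every $w$ we have $|a_w(W)|^{2/m}\le P_W(w)$. In particular, Eq.~\eqref{eq:key} holds. If $W'$ has the same layout and is at distance $d$ from $W$, then $|P_W(w)-P_{W'}(w)|\le2Kd/n$.
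\end{proposition}

\begin{proof}
Choose any bond $b_0$ and put $b_j=b_0+2Kj$ for $j=0,\dots,m-1$. The cones of these bonds have disjoint supports. By commuting disjoint gates we can write
\begin{equation}\label{eq:cones}
W=R\prod_jE_{b_j},
\end{equation}
where $R$ has no gate on any $b_j$. Twisting at $b_0$ leaves $R$ and the other cones unchanged. It conjugates $E_{b_0}$ by $e^{i\phi(q_{b_0+1}+\dots+q_{b_0+K})}$. By Eq.~\eqref{eq:twist},
\begin{equation}
a_w=\bra{\psi_0}R\,\Pi_{b_0,w}\prod_jE_{b_j}\ket{\psi_0}.
\end{equation}

Insert $\sum_{w_j}\Pi_{b_j,w_j}=\1$ for each $j\ge1$, and put $w_0=w$. In the vector $\prod_j\Pi_{b_j,w_j}E_{b_j}\ket{\psi_0}$, the arc between $b_j$ and $b_{j+1}$ holds $w_j-w_{j+1}$ more charge than in $\ket{\psi_0}$. Since $R$ conserves the charge of each arc, only the term with all $w_j=w$ survives. As $\ket{\psi_0}$ is a product state,
\begin{equation}
|a_w|^2\le\Big\|\prod_j\Pi_{b_j,w}E_{b_j}\ket{\psi_0}\Big\|^2=\prod_jp_{b_j}(w)\le\Big(\frac1m\sum_jp_{b_j}(w)\Big)^m .
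\end{equation}
Taking the $m$-th root and averaging over $b_0$ proves the first claim.

For the second, $|p_b(w)-p'_b(w)|$ is at most the trace distance between $E_b\ket{\psi_0}$ and $E'_b\ket{\psi_0}$. This is at most $\|E_b-E_b'\|$, and hence at most the sum of the gate distances in the cone. Each gate lies in fewer than $2K$ cones.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sectors}}

Consider pairs of circuits whose depths sum to at most $K$, and put $\gamma=2^{2-m}$. If $F(A,B)>\gamma$, we define $\nu(A,B)$ to be the dominant index of the amplitudes $a_w(B^\dagger A)$. The distance between two pairs is the distance between their circuits $B^\dagger A$.

A path of pairs \emph{crosses a barren moat} if it contains a point at which $F\le\gamma$, and such that $F\le(2/3)^{m-2}$ everywhere within distance $n/(12K)$ of that point.

\begin{formal}[Winding sectors, Formal]
Let $m=\lfloor n/(2K)\rfloor\ge3$.
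\begin{enumerate}
\item[(a)] If $\nu$ is defined and different at the two ends of a continuous path of pairs, the path crosses a barren moat.
\item[(b)] Two pairs with $F>(2/3)^{m-2}$ at distance at most $n/(6K)$ have the same $\nu$.
\item[(c)] We have $\nu(A,A)=0$. If $A$ has depth $L$ and $\nu(A,\1)$ is defined, then $|\nu(A,\1)|\le LQ/n$.
\item[(d)] If $m\ge7$ and $A,B,C$ have pairwise fidelities at least $1/2$, then $\nu(A,B)=\nu(A,C)+\nu(C,B)$.
\end{enumerate}
\end{formal}

\begin{proof}
Write $P=P_{B^\dagger A}$. Proposition~\ref{prop:key} and Lemma~\ref{lem:dom} give $F\le(\max_wP(w))^{m-2}$. They also give $P(\nu)>1/2$ when $F>\gamma$, and $P(\nu)>2/3$ when $F>(2/3)^{m-2}$.

(a) Let $\nu_0$ be the initial winding number. Then $P(\nu_0)$ starts above $1/2$ and ends below $1/2$. At a point where it equals $1/2$ we have $\max P=1/2$, so $F\le\gamma$. Within distance $n/(12K)$ of that point, $\max P\le1/2+1/6$.

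(b) If the winding numbers differed, $P(\nu_0)$ would change from above $2/3$ to below $1/3$. By Proposition~\ref{prop:key} it changes by at most $1/3$.

(c) Since $(A^\phi)^\dagger A^\phi=\1$, Eq.~\eqref{eq:twist} gives $a_0(A^\dagger A)=1$. The second claim is Eq.~\eqref{eq:disp}.

(d) Put $f_{AB}(\phi)=\bra{\psi_0}(B^\phi)^\dagger A^\phi\ket{\psi_0}$, and similarly for the other pairs. For each pair,
\begin{equation}
\sum_{w\ne\nu}|a_w|\le\Big(\sum_{w\ne\nu}|a_w|^{2/m}\Big)^{m/2}\le2^{-m/2}<0.09 .
\end{equation}
Hence $|a_\nu|>2^{-1/2}-0.09$. It follows that $|f(\phi)|>1/2$ for all $\phi$, and that the curve $f$ winds $\nu$ times around the origin. The Gram matrix of the three twisted states has determinant
\begin{equation}
1-|f_{AB}|^2-|f_{AC}|^2-|f_{CB}|^2+2\,\mathrm{Re}\big(f_{AC}f_{CB}\overline{f_{AB}}\big)\ge0 .
\end{equation}
If the triple product were real and negative, the left side would be less than $1-3/4-1/4=0$. The triple product therefore avoids the negative real axis. Its winding number $\nu(A,C)+\nu(C,B)-\nu(A,B)$ is thus zero.
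\end{proof}

\section{Forced minimum jumps}\label{app:jumps}

\begin{formal}[Forced jumps and absence of compression, Formal]
Let $\ket{\psi_t}$ be the N\'eel state evolved under Eq.~\eqref{eq:drive}. Up to a phase, each $\ket{\psi_t}$ is prepared by a circuit of depth one. Let $U(\thv)$ be any ansatz of depth $L\ge1$. Put $K=2L+2$, and suppose that $m=\lfloor n/(2K)\rfloor\ge7$.
\begin{enumerate}
\item[(a)] For every continuous $\thv(t)$ there is a $t\le2L+2$ with $|\bra{\psi_t}U(\thv(t))\ket{\psi_0}|^2\le2^{2-m}$. If all gates of $U(\thv(0))$ are identities, there is such a $t\le L+2$.
\item[(b)] Let $\delta t=1/J$ for an integer $J\ge2n$. Suppose that $U(\thv_k)\ket{\psi_0}$ has fidelity at least $0.9$ with $\ket{\psi_{k\delta t}}$ for $k=0,\dots,(2L+2)J$. Then for some $k$, every continuous path from $\thv_k$ to $\thv_{k+1}$ crosses a barren moat of $\LC_k$.
\item[(c)] Suppose that the ansatz can prepare every $\ket{\psi_t}$ up to a phase. For the same $\delta t$, there are a $k<(2L+2)J$ and a $\thv_k$ preparing $\ket{\psi_{k\delta t}}$ such that $\min\LC_k=0$, and every continuous path from $\thv_k$ to any global minimum crosses a barren moat.
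\end{enumerate}
\end{formal}

\begin{proof}
For $t\in[0,2]$ let $B_t$ be the two-layer circuit that implements the drive up to time $t$. Its gates are continuous in $t$, and those of $B_0$ are identities. Up to phases, $B_2$ consists of swaps. It has a single history from $\ket{\psi_0}$, which returns to $\ket{\psi_0}$ with current one through every bond.

The state therefore has period two, up to a phase. For $t\in[0,1]$ it is prepared by one layer on the even bonds. For $t\in[1,2]$ it is prepared by running the odd layer backwards for time $2-t$.

The single history of $B_2$ also gives $|a_w(B_2^\dagger A)|=|a_{w+1}(A)|$ for every circuit $A$. Thus
\begin{equation}\label{eq:shift}
\nu(A,B_0)=\nu(A,B_2)+1
\end{equation}
whenever either side is defined. Since $Q=n/2$, Theorem~\ref{thm:sectors}(c) gives
\begin{equation}\label{eq:range}
|\nu(U(\thv),B_0)|\le L/2 .
\end{equation}

(a) Suppose that the fidelity stays above $\gamma=2^{2-m}$, and put $\nu_j=\nu(U(\thv(2j)),B_0)$. By Theorem~\ref{thm:sectors}(a), $\nu(U(\thv(2j+t)),B_t)$ is constant for $t\in[0,2]$. Equation~\eqref{eq:shift} then gives $\nu_{j+1}=\nu_j+1$. This contradicts Eq.~\eqref{eq:range} after $L+1$ periods. For identity initial gates $\nu_0=0$, and it does so after $\lfloor L/2\rfloor+1$ periods.

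(b) Write $U_k=U(\thv_k)$ and $t=k\delta t\bmod2$. The drive is constant during step $k$. Let $S(\tau)$ be the single layer that implements it for a time $\tau\in[0,\delta t]$. With $C_k=S(\delta t)U_k$, the loss is $\LC_k(\thv)=1-F(U(\thv),C_k)$. All pairs used below have total depth at most $K$.

We have $\delta t\|H\|\le\pi/8$, so the pairs $(U_k,S(\tau)U_k)$ have fidelity at least $\cos^2(\pi/8)$. The pairs $(S(\tau)U_k,B_{t+\tau})$ have constant fidelity, at least $0.9$. By Theorem~\ref{thm:sectors}(a) and (c),
\begin{equation}\label{eq:warm}
\nu(U_k,C_k)=0,\qquad \nu(C_k,B_{t+\delta t})=\nu(U_k,B_t).
\end{equation}
Both $U_{k+1}$ and $C_k$ have fidelity at least $0.9$ with $B_{t+\delta t}$. The triangle inequality for the angle $\arccos\sqrt F$ gives $F(U_{k+1},C_k)\ge0.64$. Theorem~\ref{thm:sectors}(d) now yields
\begin{equation}
\nu(U_{k+1},B_{t+\delta t})=\nu(U_{k+1},C_k)+\nu(U_k,B_t).
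\end{equation}
If $\nu(U_{k+1},C_k)$ vanished for every $k$, we would obtain $\nu_{j+1}=\nu_j+1$ for $L+1$ periods as in (a), contradicting Eq.~\eqref{eq:range}. So for some $k$ it differs from $\nu(U_k,C_k)=0$. Theorem~\ref{thm:sectors}(a), with the fixed target $C_k$, gives the claim.

(c) Start from any exact $\thv_0$. If $\thv_k$ is exact, the global minima of $\LC_k$ are the parameters that prepare $\ket{\psi_{(k+1)\delta t}}$. As long as one of them has $\nu(U(\thv),C_k)=0$, choose it as $\thv_{k+1}$. By the proof of (b) this process stops at some $k<(2L+2)J$. At that step every global minimum has nonzero winding number, while the warm start has winding number zero.
\end{proof}

By Theorem~\ref{thm:sectors}(b), part (a) remains true for trajectories with finitely many discrete updates of distance at most $n/(6K)$ each, if $2^{2-m}$ is replaced by $(2/3)^{m-2}$.

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
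The Hamiltonian $h(0)=-\sum_x(-1)^xq_x$ has unique ground state $\ket{\psi_0}$ and gap one. Put $h(t)=B_th(0)B_t^\dagger$ for $t\in[0,2]$. Then $h(1)=-h(0)$ and $h(2)=h(0)$, so the path extends periodically. At each time it is $\pm h(0)$ conjugated by one layer, and so is nearest-neighbour. Its ground state is $\ket{\psi_t}$. A state with fidelity $F$ has energy error at least $1-F$, and part (a) applies.

Finally, $h(t)=\cos(\pi t)h(0)+\sin(\pi t)h(1/2)$ on $[0,1]$, and similarly on $[1,2]$. Linear interpolation between consecutive half-integer times therefore gives the same Hamiltonians up to a factor in $[1/\sqrt2,1]$.
\end{proof}

\section{The XXZ chain}\label{app:xxz}

\subsection{A single wave packet}

\begin{lemma}\label{lem:packet}
Let $\omega\ge1$ be an integer. There is a normalized solution of $i\dot g_t(x)=\frac12[g_t(x+1)+g_t(x-1)]$ on $\mathbb Z$ such that, for $0\le t\le\omega^3$ and $y\ge0$,
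\begin{equation}
\Big(\sum_{|x-t|\ge y}|g_t(x)|^2\Big)^{1/2}\le16\,\omega\,e^{-y/\omega}.
\end{equation}
\end{lemma}

\begin{proof}
Write $g_t(x)=(-i)^xu_t(x)$ and $\hat u_t(k)=\sum_xu_t(x)e^{-ikx}$. Then $\hat u_t(k)=e^{-it\sin k}\hat u_0(k)$. Put $R=3\omega^2$, and take $u_0(x)$ proportional to $\binom{2R}{R+x}$. Then $\hat u_0(k)=\kappa\cos^{2R}(k/2)$, where $\kappa=\|u_0\|_1\le\sqrt{2R+1}$.

Let $\lambda=\pm1/\omega$ and $\sigma=\sin^2(k/2)$. We have
\begin{equation}
\big|\cos\tfrac{k+i\lambda}{2}\big|^2=1-\sigma+\sinh^2\tfrac\lambda2,\qquad \mathrm{Im}\sin(k+i\lambda)=(1-2\sigma)\sinh\lambda .
\end{equation}
Consequently
\begin{equation}
e^{-\lambda t}|\hat u_t(k+i\lambda)|\le\kappa\exp\Big[R\sinh^2\tfrac\lambda2+t(\sinh\lambda-\lambda)-\sigma(R+2t\sinh\lambda)\Big].
\end{equation}
For $|\lambda|\le1$ we have $\sinh^2(\lambda/2)\le0.272\lambda^2$ and $|\sinh\lambda-\lambda|\le0.176|\lambda|^3$. The first two terms of the exponent thus sum to at most one. The third is non-positive, because $2t|\sinh\lambda|\le2.36\,\omega^2\le R$. Parseval's identity gives
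\begin{equation}
\Big(\sum_xe^{2\lambda(x-t)}|u_t(x)|^2\Big)^{1/2}\le e\kappa\le8\omega .
\end{equation}
The two signs of $\lambda$ bound the two tails.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:xxz}}

\begin{formal}[Representing versus following XXZ dynamics, Formal]
There is an absolute constant $C$ with the following property. Let $H$ be as in Eq.~\eqref{eq:xxz}, let $0<\epsilon<1$, and let $T$ be a positive integer with $m=\lfloor n/(4T)\rfloor\ge3$. Let $s\ge CT^{1/3}\log(nT/\epsilon)$ be a divisor of $n$, and let $\ket{\psi_0}$ have ones exactly at the multiples of $s$. Then there are states $\ket{\Psi_t}$, $t\in[0,T]$, such that:
\begin{enumerate}
\item[(a)] Each $\ket{\Psi_t}$ is prepared by a circuit of depth at most $2s$. Up to a phase, it is within $\epsilon$ in norm of $e^{-iHt}\ket{\Psi_0}$.
\item[(b)] For every ansatz of depth $L\le(T-s)/2$ and every continuous $\thv(t)$, there is a $t\le T$ with
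\begin{equation}
|\bra{\Psi_0}e^{iHt}U(\thv(t))\ket{\psi_0}|\le\epsilon+2^{1-m/2}.
\end{equation}
\end{enumerate}
\end{formal}

\begin{proof}
Take $g_t$ from Lemma~\ref{lem:packet} with $\omega=\lceil T^{1/3}\rceil$. Put $N=n/s$ and $\tau=16\omega e^{-(s/8-1)/\omega}$. For large enough $C$ we have $s\ge16$ and $2N\tau(T+1)\le\epsilon$.

Choose a smooth function $\chi$ with values in $[0,1]$ and $|\chi'|\le1$, equal to one on $[-s/8,s/8]$ and to zero outside $(-s/4,s/4)$. Put $\tilde h_t(y)=\chi(y-t)g_t(y)$ and $h_t=\tilde h_t/\|\tilde h_t\|$. Note that $1-\tau\le\|\tilde h_t\|\le1$. For $\bm y=(y_1,\dots,y_N)$, let $\ket{\bm y}$ have ones at the sites $js+y_j$. Define
\begin{equation}
\ket{\Psi_t}=\sum_{\bm y}\prod_{j=1}^Nh_t(y_j)\ket{\bm y},
\end{equation}
and define $\ket{\tilde\Psi_t}$ in the same way from $\tilde h_t$. These two vectors differ by at most $N\tau$ in norm.

\emph{Accuracy.} The residual of $\tilde h_t$ in the one-particle equation is
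\begin{equation}
\rho_t(y)=-i\chi'(y-t)g_t(y)-\frac12\sum_\pm\big[\chi(y\pm1-t)-\chi(y-t)\big]g_t(y\pm1).
\end{equation}
It involves $g_t$ only at distance at least $s/8-1$ from $t$, so $\|\rho_t\|\le2\tau$.

In $\ket{\tilde\Psi_t}$ the particles are more than $s/2$ apart. The $ZZ$ terms therefore act as a constant $E_0$, and the hopping terms act on each particle separately. Hence $(i\partial_t-H+E_0)\ket{\tilde\Psi_t}$ is a sum of $N$ terms, each with one factor $\tilde h_t$ replaced by $\rho_t$. Its norm is at most $2N\tau$. Integrating in time,
\begin{equation}\label{eq:acc}
\big\|e^{-i(H-E_0)t}\ket{\Psi_0}-\ket{\Psi_t}\big\|\le2N\tau(T+1)\le\epsilon .
\end{equation}

\emph{Circuits.} Put $d_t=\lceil t-s/4\rceil$. The support of $h_t$ lies in $[d_t,d_t+s/2)$. Define a circuit $B_t$ as follows. It first moves every particle by $d_t$ sites, using $|d_t|$ layers of swaps. It then spreads each particle with a staircase of at most $s/2$ gates, each of which leaves the required amplitude on one site and passes the rest to the next. Then $B_t\ket{\psi_0}=\ket{\Psi_t}$. Moving by $d_t\bmod s$ in the first stage gives the same state at depth at most $2s$. This proves (a).

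\emph{Winding.} For (b) we use the long circuit $B_t$. It has one history for each $\bm y$, with amplitude $\prod_jh_t(y_j)$ and displacement $\sum_jy_j$. Let $u_{\thv}(\bm y,\delta)$ be the total amplitude of the histories of $U(\thv)$ from $\ket{\psi_0}$ to $\ket{\bm y}$ with displacement $\delta$. Then
\begin{equation}
a_w(t):=a_w\big(B_t^\dagger U(\thv(t))\big)=\sum_{\bm y}\prod_j\overline{h_t(y_j)}\;u_{\thv(t)}\Big(\bm y,\;nw+\sum_jy_j\Big).
\end{equation}
This expression is continuous in $t$, although the gates of $B_t$ need not be. By Eq.~\eqref{eq:disp}, a nonzero term has $|nw+\sum_jy_j|\le LN$, and it also has $|y_j-t|<s/4$ for all $j$. Dividing by $N$,
\begin{equation}\label{eq:support}
a_w(t)\ne0\quad\Longrightarrow\quad|sw+t|\le L+s/4 .
\end{equation}

The circuit $B_t^\dagger U$ has depth at most $T+s/2+L\le2T$, so Eq.~\eqref{eq:key} holds with the stated $m$. Suppose that $F(U(\thv(t)),B_t)>2^{2-m}$ on all of $[0,T]$. By Lemma~\ref{lem:dom}, a single $w$ is dominant throughout. Equation~\eqref{eq:support} at $t=0$ and $t=T$ then gives $T\le2L+s/2$, a contradiction. So the overlap with $\ket{\Psi_t}$ is at most $2^{1-m/2}$ at some time, and Eq.~\eqref{eq:acc} completes the proof.
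\end{proof}

\section{Existence of valleys}\label{app:valleys}

\subsection{The block ansatz}

Let $m=\lfloor n/(4D)\rfloor\ge4$. Divide the ring into $p=2m$ consecutive cells, each with between $2D$ and $3D$ sites. An \emph{$E$-layer} has one charge-conserving gate on each pair of cells $(i,i+1)$ with $i$ odd. An \emph{$O$-layer} has one on each pair with $i$ even. The block ansatz consists of four arbitrary layers $(E,O,E',O')$, applied in that order. Gradients are taken in the Hilbert--Schmidt metric on each gate.

Let $W$ have depth at most $2D$, padded at the end to depth $2D$. Take the cones of the bonds between cells $i$ and $i+1$, for $i$ odd. As in Eq.~\eqref{eq:cones}, this gives a factorization $W=O(W)E(W)$ into an $E$-layer followed by an $O$-layer. It is continuous in the gates of $W$. It commutes with twisting at a cell boundary, so it preserves the amplitudes $a_w$ when cells are regarded as sites. We identify a circuit $A$ of depth $D$ with the point $(E(A),O(A),\1,\1)$.

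\begin{proposition}\label{prop:pl}
Regard $F=|\bra{\psi_0}OE\ket{\psi_0}|^2$ as a function of an $E$-layer and an $O$-layer. Then $\sum_w|a_w(OE)|^{2/m}\le1$. Wherever $F>2^{2-m}$, we have $\|\nabla F\|^2\ge\frac12F^2(1-F)$.
\end{proposition}

\begin{proof}
Let $\ket{z_i}$ be the input state of cell $i$, and let $\alpha,\beta$ run over the basis states of cells $i$ and $i+1$. Let $E_i$ or $O_i$ be the gate on these cells. Define
\begin{equation}
M_i(\alpha,\beta)=\bra{\alpha\beta}E_i\ket{z_iz_{i+1}}\quad(i\text{ odd}),\qquad M_i(\alpha,\beta)=\bra{z_iz_{i+1}}O_i\ket{\alpha\beta}\quad(i\text{ even}).
\end{equation}
Each $M_i$ has Frobenius norm $\|M_i\|_2=1$, and the overlap is $f=\Tr[M_1\cdots M_p]$.

Give a basis state of cell $i$ the \emph{grade} $(-1)^i$ times its excess charge over $\ket{z_i}$. Charge conservation says exactly that $M_i$ connects equal grades, so $M_i=\bigoplus_wM_i^{(w)}$. The grade equals the current between cells. Therefore
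\begin{equation}
|a_w|=\big|\Tr[M_1^{(w)}\cdots M_p^{(w)}]\big|\le\prod_{i\text{ odd}}\|M_i^{(w)}\|_2 .
\end{equation}
The inequality of arithmetic and geometric means gives the first claim.

Put $G_i=M_{i+1}\cdots M_pM_1\cdots M_{i-1}$, so that $f=\Tr[M_iG_i]$. The matrix $G_i^\dagger$ also connects equal grades. Its component orthogonal to $M_i$ has squared norm $\|G_i\|_2^2-F$. Rotating $M_i$ towards this component at unit speed, with a suitable phase, increases $F$ at the rate $2[F(\|G_i\|_2^2-F)]^{1/2}$. The rotation has a charge-conserving generator of Hilbert--Schmidt norm $\sqrt2$. Hence
\begin{equation}\label{eq:pl1}
\|\nabla F\|^2\ge2F\sum_i\big(\|G_i\|_2^2-F\big).
\end{equation}

Let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of $M_1\cdots M_p$ in order of decreasing modulus. Equation~\eqref{eq:horn} and the inequality of means give $\sum_k|\lambda_k|^{2/p}\le1$. Put $x=|\lambda_1|^{2/p}$ and $y=(1-x)/x$. Lemma~\ref{lem:dom} gives $F\le x^{p-2}$, so $x>2^{-1/2}$ and $y\le1/2$.

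The other eigenvalues contribute at most $(1-x)^m=x^my^m\le x^my/8$ to $|f|$. Thus $x^p(1-y/8)^2\le F\le x^p(1+y/8)^2$, which implies
\begin{equation}\label{eq:pl2}
F\le x^p(1+y/2),\qquad 1-F\le(p+1/4)\,y .
\end{equation}

Starting from an eigenvector for $\lambda_1$, choose unit vectors $r_1,\dots,r_{p+1}=r_1$ with $M_ir_{i+1}=\mu_ir_i$. Then $\prod_i\mu_i=\lambda_1$ and $\|G_i\|_2\ge\|G_ir_i\|=|\lambda_1/\mu_i|$. By the inequality of means and Eq.~\eqref{eq:pl2},
\begin{equation}
\sum_i\|G_i\|_2^2\ge px^{p-1}=px^p(1+y)\ge pF\,\frac{1+y}{1+y/2}\ge pF\Big(1+\frac{2y}{5}\Big).
\end{equation}
The sum in Eq.~\eqref{eq:pl1} is therefore at least $\frac25pyF\ge\frac14F(1-F)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:valleys}}

\begin{formal}[The winding number is the only obstruction, Formal]
Let $A$ and $B$ have depth $D$, with $m=\lfloor n/(4D)\rfloor\ge4$ and $F(A,B)>2^{2-m}$. Consider continuous paths from $A$ to $B$ in the block ansatz, with loss $\LC=1-F(\,\cdot\,,B)$.
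\begin{enumerate}
\item[(a)] If $\nu(A,B)=0$, there is a path made of three parts. The loss is constant on the first and zero on the third. The second is a gradient flow of finite length in the first two layers, on which $\|\nabla\LC\|^2\ge\frac12\LC(1-\LC)^2$.
\item[(b)] If $\nu(A,B)\ne0$, every path has a point with $F\le2^{2-\lfloor m/6\rfloor}$, and some path has $F\ge2^{2-2m}$ throughout.
\end{enumerate}
\end{formal}

\begin{proof}
The charge-conserving unitaries on a set of sites form a product of unitary groups, which is connected. We can therefore choose depth-$D$ circuits $B_\xi$, $\xi\in[0,1]$, that run continuously from identity gates to those of $B$.

\emph{First part.} Follow the path
\begin{equation}
\big(E(B_\xi^\dagger A),\,O(B_\xi^\dagger A),\,E(B_\xi),\,O(B_\xi)\big).
\end{equation}
It starts at $A$ and implements the unitary $A$ throughout. At its end the last two layers implement $B$. The fidelity is then the function of the first two layers studied in Proposition~\ref{prop:pl}.

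\emph{Second part.} Follow the gradient flow in the first two layers. By Proposition~\ref{prop:pl}, $\dot F\ge\frac12F^2(1-F)$, so $F$ increases to one. The length of the flow is at most $\int_{F(A,B)}^1\sqrt2\,dF/(F\sqrt{1-F})$, which is finite. The flow thus converges to a point with $F=1$. By Lemma~\ref{lem:dom}, the dominant index remains $\nu(A,B)$.

At the limit, $E\ket{\psi_0}$ and $O^\dagger\ket{\psi_0}$ agree up to a phase. This state is a product over both pairings of the cells, so it is a product $\bigotimes_i\ket{v_i}$ over single cells. Each pair $\ket{v_iv_{i+1}}$ has a definite charge, and hence so does each $\ket{v_i}$. Their common grade is the dominant index $\nu(A,B)$.

\emph{Third part, when $\nu(A,B)=0$.} Now $\ket{v_i}$ and $\ket{z_i}$ have the same charge. Choose a product $V_\xi$ of charge-conserving unitaries on single cells, with $V_0=\1$ and $V_1\ket{\psi_0}=\bigotimes_i\ket{v_i}$. Replacing $(E,O)$ by $(V_\xi^\dagger E,OV_\xi)$ leaves $OE$ unchanged.

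At $\xi=1$ each gate of the first two layers fixes the ray of $\ket{z_iz_{i+1}}$. The charge-conserving gates that fix this ray again form a product of unitary groups. Each gate can therefore be contracted to the identity at zero loss, which brings us to $(\1,\1,E(B),O(B))$. Finally, follow the two paths
\begin{equation}
\big(E(B_\xi),\1,E(B)E(B_\xi)^\dagger,O(B)\big),\qquad\big(E(B),O(B_\xi),\1,O(B)O(B_\xi)^\dagger\big).
\end{equation}
Both implement the unitary $B$, and the second ends at the point $B$. This proves (a).

\emph{The case $\nu(A,B)\ne0$.} Regard the $2m$ cells as sites. The ansatz has depth four and the target has depth two, so the threshold of Theorem~\ref{thm:sectors} is $2^{2-\lfloor m/6\rfloor}$. If the initial fidelity is at most this value there is nothing to prove. Otherwise the two ends have winding numbers $\nu(A,B)$ and zero, and Theorem~\ref{thm:sectors}(a) gives the first claim of (b).

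For the second, follow the first two parts as above. Now $\ket{v_i}$ is orthogonal to $\ket{z_i}$, while $\ket{v_iv_{i+1}}$ and $\ket{z_iz_{i+1}}$ have the same charge. After adjusting phases, rotate all the gates so that $E_i\ket{z_iz_{i+1}}$, or $O_i^\dagger\ket{z_iz_{i+1}}$, equals
\begin{equation}
\cos\xi\,\ket{v_iv_{i+1}}+\sin\xi\,\ket{z_iz_{i+1}},\qquad0\le\xi\le\pi/2 .
\end{equation}
The overlap is $\cos^{2m}\xi+\sin^{2m}\xi\ge2^{1-m}$. At the end every gate fixes its input, and we finish as in the third part.
\end{proof}

\section{Unitary learning in two dimensions}\label{app:2d}

Consider $n=\ell^2$ qubits on an $\ell\times\ell$ torus with $\ell$ even, coloured like a chessboard. In this appendix a layer consists of arbitrary two-qubit gates on disjoint nearest-neighbour pairs.

We use the swap drive of Ref.~\cite{po}. Let $e_1,\dots,e_4$ point east, north, west and south. In the $j$-th unit of time, modulo four, the Hamiltonian is $\frac\pi2\sum_{x\text{ black}}\SW_{x,x+e_j}$. During one period every qubit travels around a plaquette, so $V_4$ is a multiple of the identity. For $t\in[0,4]$ we regard the evolution operator $V_t$ as a four-layer circuit that is continuous in $t$. Up to a phase, every later $V_t$ equals one of these.

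\begin{formal}[Unitary learning with arbitrary gates, Formal]
For each $L\ge1$ there is a $c_L>0$ with the following property. Put $K=L+4$ and let $\ell\ge100K$. For every ansatz of depth $L$ and every continuous $\thv(t)$, there is a $t\le8(41K)^2+4$ with
\begin{equation}
4^{-n}\big|\Tr[V_t^\dagger U(\thv(t))]\big|^2\le e^{-c_L\ell}.
\end{equation}
\end{formal}

\begin{proof}
We study the circuits $W=V_t^\dagger U$ with $t\in[0,4]$. They share a layout of depth $K$. Write $F(W)=4^{-n}|\Tr W|^2$, and let $\Lambda_x(r)$ be the square of sites within max-norm distance $r$ of $x$.

\emph{Step 1: local defects.} Expand $W=\sum_Pc_PP$ in Pauli strings. Let $\delta_x(W)$ be the total weight $\sum|c_P|^2$ of the strings that act nontrivially on $\Lambda_x(21K)$. It vanishes exactly when $W$ commutes with all operators on that square.

Apply $W$ to halves of $n$ Bell pairs. Then $1-\delta_x$ is the probability of finding all pairs in the square unchanged, and $F(W)$ is the probability of finding all $n$ pairs unchanged. By the light cone of $W$, $\delta_x$ depends only on the gates in $\Lambda_x(22K)$, and the events for disjoint such squares are independent. For any set $S$ of sites with disjoint squares $\Lambda_x(22K)$, we obtain
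\begin{equation}\label{eq:indep}
F(W)\le\prod_{x\in S}(1-\delta_x(W)).
\end{equation}

\emph{Step 2: a local index at zero defect.} Suppose that $\delta_x(W)=0$. Let $W_x$ keep only the gates inside $\Lambda_x(20K)$. It acts on operators in $\Lambda_x(19K)$ exactly as $W$ does, that is, trivially. So $W_x$ is supported on an annulus.

Cut the annulus into 16 equal angular sectors around $x$, oriented counterclockwise. Non-adjacent sectors are more than $2K$ apart, so $W_x$ is an automaton. Put $\iota_x(W)=\ind W_x$. This is a continuous integer-valued function on the set $\{\delta_x=0\}$, bounded in modulus by $(41K)^2$. It has two further properties.

(i) \emph{If $x,y$ are neighbours and $\delta_x=\delta_y=0$, then $\iota_x=\iota_y$.} To see this, deform $W_x$ into $W_y$ by continuously turning on or off the gates that belong to only one of them. Every intermediate circuit agrees with $W$ inside $\Lambda_x(20K-1)$ and is supported in $\Lambda_x(20K+1)$. All of them are automata on one slightly thicker annulus, so the index is constant.

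(ii) \emph{If $\delta_x(V_0^\dagger U)=0$, then $\iota_x(V_0^\dagger U)=\iota_x(V_4^\dagger U)+1$.} The two circuits implement the same unitary up to a phase, so they have the same defects. By additivity it suffices to show that the truncation of $V_4$ has index one. Consider the middle of the lower edge of the square. A qubit that starts on a black site of the bottom row moves east in steps one and three. It stays put in steps two and four, whose gates have been removed. All other qubits nearby complete their plaquettes. Thus exactly one qubit crosses a cut there, in the eastward direction.

\emph{Step 3: small defects.} The gates in $\Lambda_x(22K)$ range over a compact space, in which $\{\delta_x=0\}$ is closed. By the Tietze extension theorem, $\iota_x$ extends to a continuous real function of these gates with the same bound. Up to translation there are finitely many local layouts of depth $K$, and we fix one extension for each.

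There is then an $\eta>0$, depending only on $L$, with the following properties. If $\delta_x\le\eta$, then $\iota_x$ is within $1/4$ of an integer. Moreover, (i) and (ii) hold for these nearest integers when the defects involved are at most $\eta$. Indeed, each statement involves a bounded number of gates, and a sequence of counterexamples with $\eta\to0$ would have a limit point contradicting Step 2.

\emph{Step 4: a global index.} Call $x$ \emph{bad} if $\delta_x>\eta$, and put $c_L=\eta/(2(89K)^2)$. Suppose that there are at least $\ell/2$ bad sites. A greedy choice gives at least $\ell/(2(89K)^2)$ of them with disjoint squares $\Lambda_x(22K)$. Equation~\eqref{eq:indep} then gives $F(W)\le e^{-c_L\ell}$.

So if $F(W)>e^{-c_L\ell}$, more than half of the rows and more than half of the columns contain no bad site. The union of these rows and columns is connected and contains more than three quarters of the sites. By Step 3, $\iota_x$ is within $1/4$ of one integer $\nu(W)$ on this whole union. The median of the $n$ values $\iota_x(W)$ is therefore within $1/4$ of $\nu(W)$.

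The median is continuous in $W$, so $\nu$ is constant along any path on which $F>e^{-c_L\ell}$. We also have
\begin{equation}\label{eq:2dshift}
|\nu(W)|\le(41K)^2,\qquad\nu(V_0^\dagger U)=\nu(V_4^\dagger U)+1 .
\end{equation}

\emph{Step 5: conclusion.} Suppose that the fidelity stays above $e^{-c_L\ell}$. Then $\nu(V_t^\dagger U(\thv(4j+t)))$ is constant for $t\in[0,4]$. By Eq.~\eqref{eq:2dshift}, the integer $\nu(V_0^\dagger U(\thv(4j)))$ increases by one in each period. It cannot do so for $2(41K)^2+1$ periods, which proves the theorem.
\end{proof}

\end{document}
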